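# BOUNDED LIFETIME REGRET FOR RANDOMIZED LEARNING-RATE Q-LEARNING IN DISCOUNTED MDPS

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing guarantee for randomized learning-rate Q-learning in continuing discounted MDPs is the $O(T/\sqrt{\log T})$ action-gap bound of D-RandQ. We show that this nearly linear rate belongs to the algorithm: D-RandQ incurs regret $T/\log^3T$ on an MDP of polylogarithmic size. We then give an anytime, model-free algorithm, L-RandQ, that explores through beta learning rates and uses no bonuses. With high probability it takes only finitely many suboptimal actions in any finite MDP. Its total regret is, up to logarithms that do not involve $T$, a sum of variance-to-gap ratios plus $HSA$, where $H=(1-\gamma)^{-1}$. The contribution of the suboptimal actions to this sum matches a lower bound on every ergodic instance, up to logarithms and the additive term. The same run has regret $\widetilde O(\sqrt{SA\,\mathrm{Var}_T}+HSA)$ at every $T$, where $\mathrm{Var}_T$ is the cumulative variance along the trajectory. It therefore attains the minimax rate without burn-in.

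## 1 Introduction

Q-learning can explore by drawing its learning rates at random and acting on an ensemble of the resulting estimates (Tiapkin et al., 2023; Wang et al., 2026). Anonymous (2027) carried this idea to continuing discounted MDPs. Their Theorem 1 bounds the cumulative action gap of an algorithm called D-RandQ, with leading term $O_\gamma(T/\sqrt{\log T})$. That term comes from mixing a fast estimate into an optimistic slow one, and they leave open whether a finer analysis reduces it.

Bonus-based methods do much better. They reach the minimax rate $\widetilde O(\sqrt{HSAT})$ and can adapt to variances (He et al., 2020; Ji & Li, 2023; Zamir et al., 2026). However, they need either a transition model or a long burn-in, and their bounds keep growing with $T$. This leaves the following question: ***Can randomized learning rates give minimax regret at every time and, on each fixed MDP, a finite total regret governed by its own gaps and variances?***

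### 1.1 Main contributions

We work in the setting of Anonymous (2027): a finite MDP, random rewards in $[0,1]$, and one trajectory. Our upper bounds need no resets or ergodicity.

- **Algorithm design.** L-RandQ writes the current value table as an old snapshot minus logarithmically many nonnegative decrements. It estimates each piece with beta learning rates. Snapshots are triggered by the decrease of the table, so the passage of time alone costs nothing. The algorithm does not know $T$ or the gaps, and it stores $\widetilde O(SA)$ numbers.
- **Theoretical analysis.** Theorem 1 charges each state–action pair the smaller of a square-root cost and a variance-to-gap ratio. It yields bounded lifetime regret (Corollary 1), variance-dependent and minimax regret at every time (Corollary 2), and episodic counterparts (Corollary 3).
- **Lower bounds.** D-RandQ admits no bound of the form $\mathrm{poly}(S,A,H)\,T^{1-c}$ with $c>0$, so a change of algorithm is necessary (Proposition 1). On every ergodic MDP, the ratios that we pay for suboptimal actions are unavoidable (Proposition 2).

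### 1.2 Related work

Table 1 lists the nearest discounted results.

| Method | Exploration | Memory | Gap-independent bound | Gap-dependent bound |
|---|---|---|---|---|
| D-RandQ (Anonymous, 2027) | random rates | $\widetilde O(SA)$ | $O_\gamma(T/\sqrt{\log T})$ | – |
| UCB Q-learning (Yang et al., 2021)† | bonus | $O(SA)$ | – | $H^6SA\log T/\Delta_{\min}$ |
| Q-SlowSwitch-Adv (Ji & Li, 2023)† | bonus | $O(SA)$ | minimax for $T\ge H^{13}SA$ | – |
| FOCUS (Zamir et al., 2026) | bonus | $O(S^2A)$ | $\sqrt{SA\,\mathrm{Var}_T}+\Gamma\bar hSA$ | – |
| **This work** | random rates | $\widetilde O(SA)$ | $\sqrt{SA\,\mathrm{Var}_T}+HSA$ | $\mathcal C+HSA$, free of $T$ |

Table 1: Some logarithmic factors are omitted. Rows marked † use value regret, whose scale is about $H$ times ours. Here $\Gamma\le S$ is the largest transition support, $\bar h$ is a supplied bound on the span of $V^*$, and $\mathcal C$ is defined in (2).

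**Optimistic Q-learning and continuing control.** With the always valid choice $\bar h=H$, the additive term of FOCUS can be $HS^2A$. Ours is $HSA$ and needs no model. FOCUS has the smaller additive term when a span bound below $H/\Gamma$ is supplied.

Reference values for variance reduction go back to Sidford et al. (2018) and Zhang et al. (2020). Chen et al. (2026) decompose decreasing optimistic iterates dyadically, as we do. They have a generative model and limit the decrease per iteration. We have no control over the visits and allow arbitrary decreases.

**Gap-dependent and bounded regret.** Episodic bounds with individual gaps were developed by Simchowitz & Jamieson (2019) and sharpened by Chen et al. (2025). The model-free bound of Zhang et al. (2026) pays $H^3$ times a stepwise maximum variance per inverse gap, whereas we pay each suboptimal pair's own variance. Our gap allocations are related to the return gaps of Dann et al. (2021), which also spread a gap along a trajectory. Finiteness of regret is familiar from PAC analyses (Dann et al., 2017; Zhang et al., 2021). What is new here is the size of the bound.

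**Randomized exploration and learning-rate randomization.** Beta learning rates, their Dirichlet representation and ensemble maxima are due to Tiapkin et al. (2023). Over $E$ episodes, Wang et al. (2026) obtain $\widetilde O(\sqrt{H^5SAE})$ and $\widetilde O(H^6SA/\Delta_{\min})$, and they suggest variance reduction as a way to improve these. Cassel & Rosenberg (2026) obtain episodic minimax regret with a different bonus-free ensemble, based on data partitioning.

A Dirichlet average with an added atom at zero underlies the test of Gaffke (2005), whose validity was proved by Vlassis & Thomas (2026). Our lower ensembles use an inflated version of that average, which we analyze directly.

## 2 Problem setup

**Discounted MDP.** There are $S$ states and $A$ actions, $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$. In round $t$ the learner selects $x_t=(s_t,a_t)$, measurably with respect to the history $\mathcal F_t$. It then observes $(R_t,s_{t+1})\sim\mathsf K_{x_t}$, with $R_t\in[0,1]$. The two coordinates may be dependent. We write $r(x)$ for the mean reward, and $P_xf$ and $\mathrm{Var}_x(f)$ for the mean and variance of $f$ at the next state.

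**Optimal values.** Let $Q^*(x)=r(x)+\gamma P_xV^*$ and $V^*(s)=\max_aQ^*(s,a)$. For $x=(s,a)$ put
$$\Delta_x=V^*(s)-Q^*(x),\qquad \sigma_x^2=\mathrm{Var}_{\mathsf K_x}\big(R+\gamma V^*(s')\big),\qquad h=1+\max V^*-\min V^*\le 2H.$$
Let $\Delta_{\min}$ be the smallest positive gap. If there is none, the action-gap regret below is zero.

**Regret.** With $g_t=\Delta_{x_t}$, the action-gap regret and the reward-based regret of Liu & Su (2020) are
$$\mathrm{Regret}_\Delta(T)=\sum_{t\le T}g_t,\qquad \mathrm{Regret}^{\rm LS}_\gamma(T)=\sum_{t\le T}\{(1-\gamma)V^*(s_t)-R_t\}.$$
Among the first $T$ rounds, $N_T(x)$ counts the visits to $x$ and $N_T^+$ counts the rounds with $g_t>0$. Let $\mathrm{Var}_T=\sum_{t\le T}\sigma_{x_t}^2$.

**Gap allocations.** An *allocation* consists of numbers $\lambda_x\ge0$ and a function $W$ from states to $[0,H]$ such that, for every $x=(s,a)$,
$$\lambda_x+\gamma P_xW\le\begin{cases}\Delta_x,&\Delta_x>0,\\ W(s),&\Delta_x=0.\end{cases}\tag{1}$$
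In words, each suboptimal action shares its gap between itself and the optimal pairs that follow it. With the convention $\sigma_x^2/0=\infty$, define
$$\mathcal C=\inf_{(\lambda,W)}\sum_x\frac{\sigma_x^2}{\lambda_x}.\tag{2}$$
Allocations appear only in the analysis.

## 3 The Layered Randomized Q-Learning algorithm

The algorithm keeps one nonincreasing table $Q$, with $V(s)=\max_aQ(s,a)$. A subscript $t$ denotes a table at the start of round $t$.

**Layers and parameters.** Put $n_{-1}=0$, $n_0=\lceil100SA/\delta\rceil$ and $n_{i+1}=n_i^2$ for $i\ge0$. Layer $i\ge0$ is active in all rounds $t>n_{i-1}$. Its parameters are
$$n=n_i,\qquad \ell=\ell_i=2^i\lceil10\log n_0\rceil,\qquad \theta=H/n,\qquad \kappa=12\ell,\qquad J=250\ell.$$

**Clock and anchors.** The *clock* of a layer is
$$c_t=\Big\lfloor\theta^{-1}\sum_s\big(H-V_t(s)\big)\Big\rfloor\in\{0,\dots,Sn\}.$$
Its *anchors* in round $t$ are the distinct numbers
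$$\tau_k(t)=2^k\lfloor c_t/2^k\rfloor,\qquad 0\le k\le K:=\lceil2\log_2n\rceil.$$
For example, clock value $13$ has anchors $0,8,12,13$.

Let $V^{[\tau]}$ be the table $V_t$ in the first active round with $c_t\ge\tau$. For $\tau\ge1$, let $2^j$ be the largest power of two dividing $\tau$, and set
$$I_\tau=[\tau,\tau+2^j),\qquad D_\tau=V^{[\tau-2^j]}-V^{[\tau]}\ge0.$$
Then $\tau$ is an anchor exactly when $c_t\in I_\tau$, and the anchor before it is $\tau-2^j$. For every anchor $\rho$,
$$V^{[\rho]}-\sum_{\text{anchors }\tau>\rho}D_\tau=V^{[c_t]},\qquad 0\le V^{[c_t]}-V_t\le\theta.\tag{3}$$

**Ensembles.** An ensemble consists of $J$ scalar heads. On receiving its $m$-th target $Y$, with $m\le n$, each head $Z$ draws an independent rate and updates:
$$\alpha\sim\mathrm{Beta}\Big(\frac1\kappa,\ 2+\frac{m-1}\kappa\Big),\qquad Z\leftarrow(1-\alpha)Z+\alpha Y.\tag{4}$$
Targets after the $n$-th are ignored.

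**Algorithm 1** Layered Randomized Q-Learning (L-RandQ)

Given $\gamma$ and $\delta\in(0,1)$, initialize $Q\equiv H$ and $V\equiv H$. For $t=1,2,\dots$:

1. In each active layer, discard the data of former anchors. For each new anchor $\tau$, store $V^{[\tau]}=V$. For every pair, open an *upper* ensemble with heads at $H$ and, if $\tau>0$, a *lower* ensemble with heads at $0$.
2. Play $a_t\in\arg\max_aQ(s_t,a)$ and observe $R_t,s_{t+1}$.
3. In each active layer and for each anchor $\tau$, feed $R_t+\gamma V^{[\tau]}(s_{t+1})$ to the upper ensemble of $(x_t,\tau)$. If $\tau>0$, feed $D_\tau(s_{t+1})$ to its lower ensemble. Let $U_\tau$ be the largest upper head and $L_\tau$ the smallest lower head.
4. Let $q$ be the minimum, over active layers and their anchors $\rho$, of $U_\rho-\gamma\sum_{\text{anchors }\tau>\rho}L_\tau$.
5. Set $Q(x_t)\leftarrow\min\{Q(x_t),\max\{q,0\}\}$ and $V(s_t)\leftarrow\max_aQ(s_t,a)$.

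**Computational cost.** Step 1 can be done lazily. Stamp each state and pair with the clock value at its last access. At the next access, anchors above the stamp receive fresh ensembles or the state's unchanged value. Since the $\ell_i$ grow geometrically, round $t$ takes $O(A+\log^2(2SAt/\delta))$ time, and the memory is $O(SA\log^2(2SAt/\delta))$.

## 4 Main results

Throughout, $C$ is a universal constant that may change from line to line.

**Theorem 1 (L-RandQ action-gap regret).** *Fix any finite MDP and any allocation $(\lambda,W)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $T\ge1$ simultaneously,*
$$\mathrm{Regret}_\Delta(T)\le C\sum_x\min\Big\{\iota_T^2\,\sigma_x\sqrt{N_T(x)},\ \iota_T^4\,\frac{\sigma_x^2}{\lambda_x}\Big\}+C\iota_T^{11}HSA,\tag{5}$$
*where $\iota_T=\log\big(100SA(1+\min\{T,HN_T^+\})/\delta\big)$.*

*Proof.* See Appendix B, which also proves the corollaries. □

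The logarithm in (5) is controlled by the number of mistakes, which the regret controls in turn. This removes $T$ altogether.

**Corollary 1 (Bounded lifetime regret).** *Let $\iota_*=\log(2H^2SA/(\delta\Delta_{\min}))$. With probability at least $1-\delta$,*
$$\mathrm{Regret}_\Delta(\infty)\le C\iota_*^4\,\mathcal C+C\iota_*^{11}HSA.$$
*Moreover,*
$$\mathcal C\le2\sum_{\Delta_x>0}\frac{\sigma_x^2}{\Delta_x}+\frac{8H}{\Delta_{\min}}\sum_{\Delta_x=0}\min\{\sigma_x^2,h\}\le\frac{8hHSA}{\Delta_{\min}}.\tag{6}$$

Below, $\widetilde O$ hides powers of $\log(2SAT/\delta)$ in finite-time bounds and powers of $\iota_*$ in lifetime bounds.

**Corollary 2 (Variance-dependent and minimax regret).** *With probability at least $1-2\delta$, for all $T$, both $\mathrm{Regret}_\Delta(T)$ and $\mathrm{Regret}^{\rm LS}_\gamma(T)$ are at most each of*
$$\widetilde O\big(\sqrt{SA\,\mathrm{Var}_T}+HSA\big),\qquad \widetilde O\big(\sqrt{hSAT}+HSA\big),\qquad \widetilde O\big(\sqrt{HSAT}+H\big).$$

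**Remark.** The last bound is the minimax rate (He et al., 2020; Zamir et al., 2026), with no condition on $T$. For action gaps, the additive $H$ is the price of one irreversible mistake.

**Corollary 3 (Episodic MDPs).** *Consider an episodic MDP with horizon $H\ge2$, step-dependent kernels, rewards in $[0,1]$ and a fixed initial state. Run L-RandQ on the embedding given in Appendix B. With probability at least $1-3\delta$, the episodic regret after any number $E$ of episodes is at most each of*
$$\widetilde O\big(\sqrt{H^3SAE}\big),\qquad \widetilde O\Big(\sum_{\Delta_x>0}\frac{\sigma_x^2}{\Delta_x}+\frac{H^2\,|\{x:\Delta_x=0\}|}{\Delta_{\min}}+H^2SA\Big).$$
*Here $x$ ranges over state–step–action triples, and the second bound does not depend on $E$.*

We close with the two lower bounds, which are proved in Appendix F.

**Proposition 1 (D-RandQ has nearly linear regret).** *Fix $\delta$ and $\gamma=1/4$. For every large $T$ there is an MDP with two actions and $O(\log^{15}T)$ states on which D-RandQ, with the parameters of Anonymous (2027, Theorem 1), has $\mathrm{Regret}_\Delta(T)\ge T/\log^3T$ with probability $1-o(1)$.*

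**Proposition 2 (Instance lower bound).** *Suppose an algorithm has finite lifetime regret with probability at least $1-\delta$ on every MDP. Take any MDP in which every deterministic stationary policy induces an irreducible chain. Then, with probability at least $1-2\delta^{1/4}$,*
$$\mathrm{Regret}_\Delta(\infty)\ge\frac{\log(1/\delta)}{32}\Big(\sum_{\Delta_x>0}\frac{\sigma_x^2}{\Delta_x}-4HSA\Big).$$

**Remark.** On the MDP of Proposition 1, Corollary 1 bounds the lifetime regret of L-RandQ by a power of $\log T$. Proposition 2 matches the first sum in (6). We do not claim that the second sum is necessary on every instance.

### 4.1 Overview of the approach

Upper ensembles overestimate their means and lower ensembles underestimate theirs. By (3), the table therefore dominates its own Bellman backup, and regret is controlled by the accumulated surplus. We weight that surplus by $\gamma$ raised to the time since the last mistake. Long stretches of optimal play then carry almost no weight. A layer can be used in the analysis for as long as the total weight is at most its parameter $n$, however late this is.

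The main difficulty is that there are many decrements, and each may be large on a few states. Paying for the range of each one would be too expensive. A lower head is monotone in its targets, so it does at least as well as if they had been truncated at any level chosen in hindsight. We choose the level of a decrement from a surrounding dyadic block that contains many more later visits to the same pair. The part above that level is charged to those visits. A concave potential bounds the total charge by half of the surplus itself.

## 5 Conclusion

The nearly linear regret of D-RandQ is real, but it is not a limitation of learning-rate randomization. L-RandQ is minimax optimal up to logarithms and has bounded, instance-dependent lifetime regret. Its constants and logarithmic powers are large, and we report no experiments. Reducing these factors and finding the necessary cost of optimal pairs are left open.

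## References

Anonymous. Randomized learning-rate Q-learning for continuing discounted MDPs. Submission to ICLR, 2027.

A. Cassel and A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107, 2026.

S. Chen, R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.

Z. Chen, C. Lu, and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 1996.

C. Dann, T. Lattimore, and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

C. Dann, T. V. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. arXiv:2107.01264, 2021.

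N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 2005.

J. He, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for discounted MDPs. arXiv:2010.00587, 2020.

X. Ji and G. Li. Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. *NeurIPS*, 2023.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

S. Liu and H. Su. Regret bounds for discounted MDPs. arXiv:2002.05138, 2020.

A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.

D. Tiapkin et al. Model-free posterior sampling via learning rate randomization. *NeurIPS*, 2023.

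N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

H. Wang, X. Xu, and Y. Chi. Provably efficient and agile randomized Q-learning. *AISTATS*, 2026.

K. Yang, L. F. Yang, and S. S. Du. Q-learning with logarithmic regret. *AISTATS*, 2021.

G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. *COLT*, 2026.

H. Zhang, L. Xue, and Z. Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.

Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

Z. Zhang, Y. Zhou, and X. Ji. Model-free reinforcement learning: From clipped pseudo-regret to sample complexity. *ICML*, 2021.

## A Notation and technical conventions

**Errors and surplus.** With $V_0=V_1$, put
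$$e_t=V_t-V^*,\qquad \beta_t=Q_t(x_t)-r(x_t)-\gamma P_{x_t}V_t,\qquad v_t=\|V_{t-1}-V_t\|_\infty.$$
Monotonicity gives $\sum_tv_t\le SH$. Since $Q_t(x_t)=V_t(s_t)$,
$$e_t(s_t)+g_t=\beta_t+\gamma P_{x_t}e_t.\tag{7}$$

**Weights.** Let $w_0=0$ and
$$w_t=\max\{\mathbf 1\{g_t>0\},\gamma w_{t-1}\},\qquad d_t=w_t-\gamma w_{t-1}\ge0.$$
These are $\mathcal F_t$-measurable, and $w_tg_t=g_t$. Define
$$\Omega_T=\sum_{t\le T}w_t\le\min\{T,HN_T^+\},\qquad N_T^w(x)=\sum_{t\le T}w_t\mathbf 1\{x_t=x\},$$
$$\Sigma_T=\sum_x\sigma_x\sqrt{N^w_T(x)},\qquad B_T=\sum_{t\le T}w_t\beta_t.$$

**Layer quantities.** For a fixed layer, put $\bar B_T=B_T+SH+\ell H$. Let $f_t^k=V^{[\tau_k(t)]}-V_t$ when the layer is active, and $f^k_t=0$ before. We use
$$10\log n\le\ell\le11\log n\le n,\qquad K+4\le\ell.$$

**Randomness.** Give each pair an independent stack of i.i.d. transitions, read in order of visits. Give each head its own independent sequence of rates. At any stopping time, the unread transitions are i.i.d. and independent of the past. Snapshots are frozen when an ensemble opens. Conditionally on that moment, its potential targets are therefore i.i.d. and independent of its rates, whether or not they are all eventually read.

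## B Proofs of the main results

**Proof roadmap.** Lemma 2 controls one ensemble, and Lemma 3 deduces optimism. The drift inequality of Lemma 1 yields Lemma 4, which bounds regret by surplus, and Lemma 6, which bounds dispersion by surplus. Lemma 7 combines these with Lemma 5 to bound the surplus itself.

**Proof of Theorem 1.** Let $\mathcal E$ be the event that the conclusions of Lemmas 3, 4 and 6 hold in every layer. In one layer, the ensemble bounds of Lemma 3 fail with probability at most $1/n$. Lemmas 4 and 6 use $K+4$ applications of Lemma 1, which together fail with probability at most $2\ell e^{-\ell}\le1/n$. Hence $\mathbb P(\mathcal E^c)\le\sum_i2/n_i\le\delta$.

Work on $\mathcal E$. Fix $T$, and let $i\ge0$ be least with $\Omega_T\le n_i$. Then $n_i\le\max\{n_0,\Omega_T^2\}$, so $\ell:=\ell_i\le22\iota_T$. Lemma 7 gives
$$B_T\le2B_{T\wedge n_{i-1}}+C\ell_i^2\Sigma_T+C\ell_i^{11}HSA.$$
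Since $\Omega_{T\wedge n_{i-1}}\le n_{i-1}$, we can iterate down to layer $0$. As $\ell_{i-1}=\ell_i/2$, the resulting series is geometric, and
$$\bar B_T\le C_1\ell^2\Sigma_T+C\ell^{11}HSA$$
for a universal $C_1$. For each $x$, the bound $N^w_T(x)\le N_T(x)$ and the AM–GM inequality give
$$C_1\ell^2\sigma_x\sqrt{N_T^w(x)}\le\frac{\lambda_xN_T^w(x)}{12}+C\min\Big\{\ell^2\sigma_x\sqrt{N_T(x)},\ \ell^4\frac{\sigma_x^2}{\lambda_x}\Big\}.$$
By Lemma 4, the first terms on the right sum to at most $\bar B_T/2$, and $\mathrm{Regret}_\Delta(T)\le2\bar B_T$. Rearranging proves (5). □

**Proof of Corollary 1.** Let $\varphi=\max V^*-V^*$. For $x=(s,a)$, the variable $Y=1-R+\gamma\varphi(s')$ has variance $\sigma_x^2$. It also satisfies
$$\mathbb EY=1+\gamma\max V^*-Q^*(x)\ge\varphi(s)\ge0,\qquad \mathbb EY^2\le2h+\gamma P_x\varphi^2.$$
Therefore
$$\sigma_x^2\le2h+\gamma P_x\varphi^2-\varphi(s)^2.\tag{8}$$
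Thus $W_0=2hH-\varphi^2$ lies in $[0,2hH]$ and satisfies $\sigma_x^2+\gamma P_xW_0\le W_0(s)$. Take
$$W=\frac{\Delta_{\min}}4\Big(1+\frac{W_0}{2hH}\Big)\le\frac{\Delta_{\min}}2,\qquad \lambda_x=\begin{cases}\Delta_x/2,&\Delta_x>0,\\ \frac{\Delta_{\min}}{4H}\big(1+\frac{\sigma_x^2}{2h}\big),&\Delta_x=0.\end{cases}$$
This satisfies (1) and gives the first inequality in (6). The second follows from $\sigma_x^2\le hH/4$.

Apply Theorem 1 to an allocation of cost at most $\mathcal C+H$. Since $N_T^+\le\mathrm{Regret}_\Delta(T)/\Delta_{\min}$ and $\Delta_{\min}\le H$, we obtain
$$1+HN_T^+\le C\iota_T^{11}H^3SA/\Delta_{\min}^2.$$
Taking logarithms gives $\iota_T\le11\log\iota_T+C\iota_*$, so $\iota_T\le C\iota_*$ for all $T$. Substitute this in (5) and let $T\to\infty$. □

**Proof of Corollary 2.** Cauchy–Schwarz gives $\sum_x\sigma_x\sqrt{N_T(x)}\le\sqrt{SA\,\mathrm{Var}_T}$. This proves the first bound for action gaps.

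Put $\xi_t=R_t+\gamma V^*(s_{t+1})-Q^*(x_t)$. As in Anonymous (2027, Lemma 1), telescoping gives
$$\mathrm{Regret}^{\rm LS}_\gamma(T)=\mathrm{Regret}_\Delta(T)+\gamma\{V^*(s_{T+1})-V^*(s_1)\}-\sum_{t\le T}\xi_t.$$
The $\xi_t$ are martingale differences bounded by $H$, with total conditional variance $\mathrm{Var}_T$. Apply Freedman's inequality with a union bound over $T$ and over dyadic variance bounds between $H^2$ and $TH^2$. With probability at least $1-\delta/3$, it gives $|\sum_{t\le T}\xi_t|=\widetilde O(\sqrt{\mathrm{Var}_T}+H)$ for all $T$.

Next apply Lemma 1 twice, with $z=\log(6/\delta)$. Taking $Z_t=h^2-\varphi(s_t)^2$ and using (8) gives $\mathrm{Var}_T\le4hT+2h^2z$, a bound of the type proved by Zamir et al. (2026). This gives the second claim.

Taking $Z_t=V^*(s_t)$ and using $P_{x_t}V^*\le V^*(s_t)-g_t+1$ gives $\mathrm{Regret}_\Delta(T)\le2T+2Hz$. Also $\mathrm{Regret}_\gamma^{\rm LS}(T)\le T$. The third claim now follows from $\min\{T,HSA\}\le\sqrt{HSAT}$. □

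**Proof of Corollary 3.** Take states $(s,j)$ with $1\le j\le H$, and $\gamma=1-1/H$. Multiply the rewards at step $j$ by $\gamma^{H-j}\in[1/e,1]$, and return to the initial state after step $H$.

Let $v$ be the optimal discounted value of the initial state. By backward induction, the discounted optimal action value at step $j$ equals $\gamma^{H-j}Q_j^*(s,a)+\gamma^{H-j+1}v$. Gaps and standard deviations are therefore scaled by factors in $[1/e,1]$. Corollaries 1 and 2, with $SH$ states and $T=HE$, bound the sum of the realized episodic gaps as claimed.

Entries at step $j$ do not change earlier in the same episode. Each episode thus follows the policy $\pi$ that is greedy at its start. Apply Lemma 1 with $z=\log(2/\delta)$ to
$$Z_t=H-\mathbf 1\{j>1\}(V_j^*-V_j^\pi)(s_t).$$
Its conditional increment equals the current episodic gap, minus the episode's regret when $j=1$. So the episodic regret is at most twice the sum of the gaps plus $2Hz$. □

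## C Probabilistic inputs

**Lemma 1 (Drift).** *Let $Z_t$, $p_t$ and $b_t$ be $\mathcal F_t$-measurable, and let $\zeta$ be a stopping time. Suppose that for $t<\zeta$ we have $p_t,b_t\ge0$, $Z_t,Z_{t+1}\in[0,Z_{\max}]$ and*
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-p_t+b_t.$$
*Then for $z>0$, with probability at least $1-2e^{-z}$, all $T<\zeta$ satisfy*
$$\sum_{t\le T}p_t\le2\sum_{t\le T}b_t+2Z_{\max}z.$$

*Proof.* Scale so that $Z_{\max}=1$. Since $1\le1+Z_t\le2$,
$$\mathbb E[1+Z_{t+1}\mid\mathcal F_t]\le(1+Z_t)e^{b_t-p_t/2}.$$
So $(1+Z_t)\exp\sum_{t'<t}(p_{t'}/2-b_{t'})$, stopped at $\zeta$, is a nonnegative supermartingale with initial value at most $2$. Apply Ville's inequality. □

**Lemma 2 (One ensemble).** *Feed $m$ independent copies of $Y\in[0,H]$, with $1\le m\le n$, to an ensemble started at $0$. Let $Z$ be its smallest head. With probability at least $1-3Jne^{-\ell}$, for all $u\ge0$,*
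$$0\le\mathbb EY-Z\le\mathbb E(Y-u)_++10\ell\sqrt{\frac{\mathrm{Var}(Y\wedge u)}m}+\frac{100\ell^2u}m+\theta.\tag{9}$$

*Proof.* Let $G_0,\dots,G_m$ be independent unit-rate gamma variables, with shapes $a_0=2$ and $a_q=1/\kappa$ for $q\ge1$. The ratios $G_q/(G_0+\dots+G_q)$ are independent and have the laws in (4). With $Y_0=0$, a head can therefore be represented as
$$\sum_{q\ge0}G_qY_q\Big/\sum_{q\ge0}G_q.$$

*Left inequality.* Assume $\mu=\mathbb EY>0$, the other case being trivial. Put $\xi_q=Y_q/\mu-1\ge-1$. We first use an expansion familiar from universal portfolios (Cover & Ordentlich, 1996). For $z\in[0,1]$,
$$\prod_{q=1}^m(1+z\xi_q)=\sum_{k=0}^m\binom mkz^k(1-z)^{m-k}E_k\le\sum_{k=0}^mE_k.$$
Here $E_k\ge0$ is the average of all products of $k$ of the variables $Y_q/\mu$ with distinct indices, so $\mathbb EE_k=1$. Outside probability $(m+1)e^{-\ell}$, the product is at most $e^\ell$ for all $z$. Condition on such data.

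A head is at most $\mu$ exactly when $X=-\sum_{q\ge0}G_q\xi_q\ge0$. For $0\le z<1$,
$$F(z):=\log\mathbb Ee^{zX}=-\sum_{q\ge0}a_q\log(1+z\xi_q)\ge-2\log(1-z)-\tfrac1{12}.$$
Hence $F(z)=\log(4/3)$ for some $z\in(0,1/4]$. Fix this $z$.

Let $\phi(y)=\log\big(1+\frac{y^2}{1+2y}\big)$. For $y\ge-1/4$ we have $\frac{y^2}{1+2y}\le\frac{6y^2}{4(1+y)}$, and so $\phi(y)\le6\phi(y/2)$. Consequently
$$F(2z)-2F(z)=\sum_{q\ge0}a_q\phi(z\xi_q)\le6\{F(z)-2F(z/2)\}\le6\log\tfrac43+1.$$
The Paley–Zygmund inequality gives
$$\mathbb P(X\ge0)=\mathbb P\big(e^{zX}\ge\tfrac34\mathbb Ee^{zX}\big)\ge\tfrac1{16}\big(\tfrac34\big)^6e^{-1}>\tfrac1{250}.$$
The heads are independent given the data. All of them exceed $\mu$ with probability at most $e^{-\ell}$.

*Right inequality.* Fix $u>0$. Let $\mu'$ and $v$ be the mean and variance of $Y\wedge u$, and put
$$\eta=\sqrt{8\kappa\ell v/m}+8\kappa\ell u/m,\qquad\text{so that}\qquad m\eta^2\ge8\kappa\ell(v+u\eta).$$
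We bound the probability that one head is below $\mu'-\eta$. We may assume $\eta<\mu'$. The event implies $\sum_{q\ge0}G_qX_q>0$, where $X_q=\mu'-\eta-Y_q\wedge u\le u$.

Take $z=\eta/(4(v+u\eta))\le1/(4u)$. For $q\ge1$, use Jensen's inequality and the bound $(1-y)^{-1}\le1+y+2y^2$ for $y\le1/2$:
$$\mathbb Ee^{zG_qX_q}=\mathbb E(1-zX_q)^{-1/\kappa}\le\big(1-z\eta+2z^2(v+\eta^2)\big)^{1/\kappa}\le e^{-z\eta/(2\kappa)}.$$
The factor for $q=0$ is at most $16/9$. By Markov's inequality, the event has probability at most $2e^{-\ell}$.

Take a union bound over the $J$ heads and over $u\in\{\theta,2\theta,\dots,H\}$. The case $u=0$ is trivial. Any other $u$ can be rounded down to this grid or to $0$. Rounding loses at most $\theta$ in $\mathbb E(Y\wedge u)$ and does not increase $\mathrm{Var}(Y\wedge u)$. Since $8\kappa\ell=96\ell^2$, (9) follows. □

**Lemma 3 (Optimism).** *In one layer, with probability at least $1-1/n$, (9) holds for every lower ensemble at every sample size. It also holds for every upper ensemble after reflecting targets and heads by $y\mapsto H-y$. If this occurs in all layers, then for all $t$ and $x$,*
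$$Q_t(x)\ge r(x)+\gamma P_xV_t.\tag{10}$$

*Proof.* A layer has at most $2SA(Sn+1)\le n^3$ possible ensembles. Apply Lemma 2 conditionally at each opening time, as explained in Appendix A. The total failure probability is at most $3Jn^5e^{-\ell}\le750n^{-4}\le1/n$.

Inequality (10) holds initially because $H=1+\gamma H$. By (3) and the left side of (9), every candidate in Step 4 is at least $r(x_t)+\gamma P_{x_t}V_t$. Since $V_{t+1}\le V_t$, induction proves (10). □

Iterating the Bellman operator in (10) gives $Q_t\ge Q^*$. Thus (10) implies $e_t\ge0$ and $\beta_t\ge0$.

## D Surplus and dispersion along the trajectory

Fix a layer. In this appendix, Lemma 1 is used with $z=\ell$ and with $\zeta$ the first round in which (10) fails. Conclusions hold for $T<\zeta$, outside the failure events of those applications. On $\mathcal E$ we have $\zeta=\infty$.

**Lemma 4 (Regret and allocations).** *We have*
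$$\sum_{t\le T}\{g_t+d_te_t(s_t)\}\le2\bar B_T,\qquad \sum_x\lambda_xN_T^w(x)\le6\bar B_T.$$

*Proof.* Let $Z_t=H-\gamma w_{t-1}e_{t-1}(s_t)$. By (7),
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]=H-w_te_t(s_t)-g_t+w_t\beta_t\le Z_t-\{g_t+d_te_t(s_t)\}+\{w_t\beta_t+v_t\}.$$
Lemma 1 gives the first claim.

Next let $Z_t=\gamma w_{t-1}W(s_t)$. If $g_t>0$ then $w_t=1$, and otherwise $w_t=\gamma w_{t-1}$. In both cases (1) gives
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-w_t\lambda_{x_t}+g_t.$$
So $\sum_x\lambda_xN^w_T(x)\le4\bar B_T+2\ell H\le6\bar B_T$. □

For a function $f$ with values in $[0,H]$, define its *dispersion* by
$$\mathrm{dsp}_x(f)=P_x\frac{(f-P_xf)^2}{f+P_xf+\theta}.$$

**Lemma 5 (Variances and tails).** *If $0\le f'\le f\le H$ and $u\ge2P_xf+\theta$, then*
$$\mathrm{Var}_x(f)\le3H\,\mathrm{dsp}_x(f),\qquad P_x(f-u)_+\le4\,\mathrm{dsp}_x(f),$$
$$\mathrm{Var}_x\big((f-f')\wedge u\big)\le4u\{\mathrm{dsp}_x(f)+\mathrm{dsp}_x(f')\}.$$

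*Proof.* The denominator in the dispersion is at most $3H$, which gives the first bound. On $\{f>u\}$ we have $f-P_xf\ge f/2\ge(f+P_xf+\theta)/4$, which gives the second.

Put $y=|f-P_xf|$. The denominator is at most $y+u$, so
$$P_x\min\{y^2,u^2\}\le2u\,P_x\frac{y^2}{y+u}\le2u\,\mathrm{dsp}_x(f).$$
The same holds for $y'=|f'-P_xf'|$. The function $(f-f')\wedge u$ differs from the constant $(P_xf-P_xf')\wedge u$ by at most $\min\{y,u\}+\min\{y',u\}$. Squaring and averaging gives the third bound. □

**Lemma 6 (Total dispersion).** *Let $(f_t)$ be $(e_t)$ or one of the sequences $(f^k_t)$, $0\le k\le K$. Put $\chi_t=\mathbf 1\{P_{x_t}f_t\le P_{x_t}e_t+3\theta\}$. Whenever $\Omega_T\le n$,*
$$\gamma\sum_{t\le T}w_t\chi_t\,\mathrm{dsp}_{x_t}(f_t)\le16\ell\bar B_T.$$

*Proof.* Write $P=P_{x_t}$ and $f_0=f_1$. Each of these sequences satisfies
$$f_t\le f_{t-1}+v_t,\qquad \gamma Pf_t\le f_t(s_t)+\beta_t+g_t.\tag{11}$$
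The first inequality is monotonicity. For $e_t$, the second follows from (7). For $f_t^k$, note that (10) gives $V^{[\tau]}(s_t)\ge r(x_t)+\gamma PV^{[\tau]}$, and subtract $V_t(s_t)=r(x_t)+\gamma PV_t+\beta_t$.

On $[0,H]$ define
$$\psi(y)=\int_0^y\log\frac{H+\theta}{y'+\theta}\,dy',\qquad \Phi(y,z)=\min\{\psi(y),\ell z\}.$$
The function $\Phi$ is concave, nondecreasing and $\ell$-Lipschitz in the maximum norm. It satisfies $\Phi(0,0)=0$ and $0\le\Phi\le\ell H$.

Since $\psi''(y)=-1/(y+\theta)$, Taylor's theorem gives $P\psi(f_t)\le\psi(Pf_t)-\frac12\mathrm{dsp}_{x_t}(f_t)$. If $\chi_t=1$, then $\psi(Pf_t)\le\Phi(Pf_t,Pe_t)+3\ell\theta$. If $\chi_t=0$, use Jensen's inequality for $\Phi$. In both cases,
$$P\Phi(f_t,e_t)\le\Phi(Pf_t,Pe_t)+3\ell\theta-\tfrac12\chi_t\,\mathrm{dsp}_{x_t}(f_t).$$
Concavity and (11) give
$$\gamma\Phi(Pf_t,Pe_t)\le\Phi(\gamma Pf_t,\gamma Pe_t)\le\Phi(f_t(s_t),e_t(s_t))+\ell(\beta_t+g_t).$$
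Let $Z_t=\gamma w_{t-1}\Phi(f_{t-1}(s_t),e_{t-1}(s_t))$. Splitting $w_t=\gamma w_{t-1}+d_t$ gives
$$w_t\Phi(f_t(s_t),e_t(s_t))\le Z_t+\ell v_t+\ell d_te_t(s_t).$$
The last three displays show that Lemma 1 applies with $Z_{\max}=\ell H$ and
$$p_t=\tfrac\gamma2w_t\chi_t\,\mathrm{dsp}_{x_t}(f_t),\qquad b_t=\ell\{w_t\beta_t+v_t+g_t+d_te_t(s_t)+3\theta w_t\}.$$
By Lemma 4 and $\theta\Omega_T\le H$, we get $\sum_{t\le T}p_t\le2\ell(3\bar B_T+3H)\le8\ell\bar B_T$. □

## E The cost of one layer

**Lemma 7.** *On $\mathcal E$, if $\Omega_T\le n_i$, then*
$$B_T\le2B_{T\wedge n_{i-1}}+C\ell_i^2\Sigma_T+C\ell_i^{11}HSA.$$

*Proof.* Assume $T>n_{i-1}$, since otherwise there is nothing to prove. Work in layer $i$, and set $\nu=576\ell^2$ and $M=\nu\ell$. A *block of level $k$* is an integer interval $[q2^k,(q+1)2^k)$.

Fix a pair $x$, and write $P=P_x$ and $\mathrm{dsp}=\mathrm{dsp}_x$. For a set $I$ of clock values, put
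$$\omega_t=w_t\mathbf 1\{x_t=x,\ n_{i-1}<t\le T\},\qquad \omega(I)=\sum_{t:\,c_t\in I}\omega_t.$$

**Step 1: root blocks.** Partition $\{0,\dots,c_T\}$ according to the value of
$$\big\lfloor\log_2\big(1+P(V^{[\tau]}-V^*)/\theta\big)\big\rfloor.$$
By monotonicity, this gives at most $\ell$ intervals. Split each interval into its maximal blocks, of which there are at most two per level. Call the resulting blocks *roots*. There are at most $2\ell^2$ of them.

Let $I_0$ be a root, with level $k_0$ and left endpoint $\rho$. If $c_t\in I_0$ and $k\le k_0$, then $\tau_k(t)\in I_0$. By the choice of partition and (3),
$$P(V^{[\tau_k(t)]}-V^*)\le2P(V^{[c_t]}-V^*)+\theta\le2Pe_t+3\theta.$$
That is, $Pf^k_t\le Pe_t+3\theta$. Define
$$\mathcal Z(I_0)=\sum_{t:\,c_t\in I_0}\omega_t\Big\{\mathrm{dsp}(e_t)+\sum_{k\le k_0}\mathrm{dsp}(f_t^k)\Big\}.$$
Lemma 6, summed over its $K+2$ sequences, gives
$$\gamma\sum_x\sum_{I_0}\mathcal Z(I_0)\le16\ell^2\bar B_T.\tag{12}$$

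**Step 2: decomposition of the surplus.** If $x_t=x$ and $c_t\in I_0$, then $\rho=\tau_{k_0}(t)$ is an anchor. Its candidate is nonnegative by the proof of Lemma 3, so it bounds $Q_{t+1}(x)$. By (3),
$$\beta_t\le(Q_t-Q_{t+1})(x)+\theta+\{U_\rho-r(x)-\gamma PV^{[\rho]}\}+\gamma\sum_{\text{anchors }\tau>\rho}\{PD_\tau-L_\tau\}.$$
Each $\tau$ in this sum has $I_\tau\subsetneq I_0$.

Over all rounds and pairs, the first term contributes at most $HSA$. The terms $\theta$, here and in (9), contribute at most $(K+2)\theta\Omega_T\le\ell H$. We omit them from now on.

Consider the visits that use a given ensemble. At each one, its sample size is at least the total weight of these visits so far, because that weight is at most $n$. If their total weight is $\bar\omega$, the weighted sums of $m^{-1/2}$ and $m^{-1}$ are therefore at most $2\sqrt{\bar\omega}$ and $2+\log n\le\ell$. By (9), for any $u\ge0$ the weighted error of the ensemble is at most
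$$\bar\omega\,\mathbb E(Y-u)_++20\ell\sqrt{\bar\omega\,\mathrm{Var}(Y\wedge u)}+100\ell^3u.\tag{13}$$

**Step 3: the upper ensemble.** Its target has standard deviation at most $\sigma_x+\gamma\sqrt{\mathrm{Var}_x(V^{[\rho]}-V^*)}$. For $c_t\in I_0$ we have $V^{[\rho]}-V^*=e_t+f_t^{k_0}$. Lemma 5 then gives
$$\omega(I_0)\mathrm{Var}_x(V^{[\rho]}-V^*)\le6H\mathcal Z(I_0).$$
By (13) with $u=H$ and the AM–GM inequality, the weighted error over $I_0$ is at most
$$20\ell\sigma_x\sqrt{\omega(I_0)}+\frac{6\gamma}\nu\mathcal Z(I_0)+C\ell^4H.\tag{14}$$

**Step 4: truncation levels for the lower ensembles.** Put $m_\tau=\omega(I_\tau)$, and call the level of $I_\tau$ the level of $\tau$. Decrements of one level come from nonoverlapping clock intervals, so they sum to at most $H$ pointwise. Since $L_\tau\ge0$, the anchors with $m_\tau\le1$ cost at most $\sum_\tau PD_\tau\le\ell H$ for the pair $x$. From now on consider only anchors with $m_\tau>1$.

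Call $\tau$ *heavy* in a block $I\supseteq I_\tau$ if
$$Mm_\tau>\omega(I\cap[\tau,\infty)).$$
A block has at most $M\ell$ heavy anchors of each level. Indeed, the right side lies in $(1,n]$ and is multiplied by at most $1-1/M$ from one such anchor to the next.

If $\tau$ is heavy in its root, set $u_\tau=3H$. Otherwise, define its *host* to be the smallest block $I\supseteq I_\tau$ in which it is not heavy, and set
$$u_\tau=u_I:=2P(V^{[\min I]}-V^{[\max I]})+3\theta.$$
Every $\tau$ is heavy in $I_\tau$, so $I_\tau\subsetneq I\subseteq I_0$. By (3),
$$u_I\ge2Pf_t^k+\theta\quad\text{whenever $c_t\in I$ and $k$ is at most the level of $I$.}\tag{15}$$
The choice $3H$ satisfies the same inequality.

An anchor hosted by $I$ is heavy in one of the two halves of $I$. So $I$ hosts at most $2M\ell^2$ anchors. The hosts of one level are disjoint and each has weight above $1$, so there are at most $n$ of them. Their values $u_I$ sum to at most $2H+3n\theta=5H$. Summing over all roots of $x$ gives
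$$\sum_\tau u_\tau\le2\ell^2\cdot M\ell^2\cdot3H+2M\ell^2\cdot5\ell H\le C\ell^7H.\tag{16}$$

**Step 5: the tails.** The first term of (13) vanishes if $u_\tau=3H$. Fix a host $I$ of level $k$, and consider the anchors of one level that it hosts. For $c_t\in I$, those with $\tau\le c_t$ satisfy
$$\sum_{\tau\le c_t}D_\tau\le V^{[\min I]}-V^{[c_t]}\le f_t^k.$$
None of them is heavy in $I$, and $y\mapsto(y-u_I)_+$ is superadditive on $[0,\infty)$. Hence
$$\begin{aligned}\sum_\tau m_\tau P(D_\tau-u_I)_+&\le\frac1M\sum_{t:\,c_t\in I}\omega_t\sum_{\tau\le c_t}P(D_\tau-u_I)_+\\&\le\frac1M\sum_{t:\,c_t\in I}\omega_tP(f_t^k-u_I)_+\le\frac4M\sum_{t:\,c_t\in I}\omega_t\,\mathrm{dsp}(f_t^k).\end{aligned}$$
The last step uses (15) and Lemma 5. Sum over the hosts in $I_0$ and over the at most $\ell$ anchor levels. The tails total at most $4\mathcal Z(I_0)/\nu$.

**Step 6: the truncated variances.** If $\tau$ has level $j$ and $c_t\in I_\tau$, then $D_\tau=f_t^{j+1}-f_t^j$. The AM–GM inequality, (15) and Lemma 5 give
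$$20\ell\sqrt{m_\tau\mathrm{Var}_x(D_\tau\wedge u_\tau)}\le100\nu\ell^2u_\tau+\frac4\nu\sum_{t:\,c_t\in I_\tau}\omega_t\{\mathrm{dsp}(f_t^{j+1})+\mathrm{dsp}(f_t^j)\}.$$
Each clock value lies in at most one $I_\tau$ per level. Over the anchors in $I_0$, the last terms therefore total at most $8\mathcal Z(I_0)/\nu$. By (16), all the terms proportional to $u_\tau$, here and in (13), total at most $C\ell^{11}H$ for the pair $x$.

**Step 7: summation.** Cauchy–Schwarz gives $\sum_{I_0}\sqrt{\omega(I_0)}\le\ell\sqrt{2N_T^w(x)}$. Add (14) to $\gamma$ times the costs in Steps 4–6, and sum over pairs:
$$B_T-B_{n_{i-1}}\le30\ell^2\Sigma_T+C\ell^{11}HSA+\frac{18\gamma}\nu\sum_x\sum_{I_0}\mathcal Z(I_0).$$
By (12), the last term is at most $\bar B_T/2=(B_T+SH+\ell H)/2$. Rearranging completes the proof. □

## F Lower bounds

### F.1 Proof of Proposition 1

**The algorithm.** We recall Algorithm 1 of Anonymous (2027). Notation is local to this subsection. All estimates start at $U=2H=8/3$ and remain in $[0,U]$.

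- Each pair $x$ has $J$ fast heads, with maximum $F(x)$. Their $m$-th update has rate $\mathrm{Beta}(L+1,m)$ and target $R+\gamma\widehat V(s')$.
- Visits to $x$ form stages of lengths $M_q=\lfloor L(1+1/L)^q\rfloor$. In each stage, $J$ slow heads restart at $U$ and average the targets $R+\gamma\widetilde V(s')$ with random weights. After a stage of length $M$, the weight left on $U$ has law $\mathrm{Beta}(n_0^\flat/\kappa^\flat,M/\kappa^\flat)$. The largest head is then committed as $G(x)$.
- The policy is greedy, with fixed tie-breaking, for $Q(x)=\eta_xF(x)+(1-\eta_x)G(x)$. Here $\eta_x=(M+1)^{-1/2}$ for the stage containing the latest visit, or for the first stage before any visit.
- $\widetilde V(s)=\max_aG(s,a)$, and $\widehat V(s)$ is $F$ at the greedy action of $s$.

Put $\Lambda=\log T$. In our regime $L$, $J$ and $\kappa^\flat$ are $\Theta(\Lambda)$, and $n_0^\flat=\Theta(\Lambda^2)$. Always $\eta_x\le(L+1)^{-1/2}=o(1)$. After $m\ge L^2$ visits, the current and previous stage lengths are $\Theta(m/L)$.

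**The MDP.** Choose $q$ with $\Lambda^5\le M_q\le2\Lambda^5$, and put
$$\epsilon=\tfrac1{32}(M_q+1)^{-1/2}=\Theta(\Lambda^{-5/2}),\qquad k_*=M_0+\dots+M_q=\Theta(\Lambda^6),$$
$$k_0=\lceil\Lambda^7\rceil,\qquad S_0=16\lceil\Lambda^{15}\rceil,\qquad k_1=S_0L,\qquad v=1-\epsilon,\qquad v'=1-\epsilon/2.$$
The states are $p$, which is initial, $o$, and a pool of $S_0$ others.

| State | Action | Reward | Next state |
|---|---|---|---|
| $p$ | rest | $3v/4$ | $p$ |
| $p$ | probe | $1/3$ | uniform in the pool |
| pool | either | $0$ | $o$ with probability $2k_*/k_1$ (an *exit*), otherwise $p$ |
| $o$ | go | $3/4$ | $p$ |
| $o$ | stay | $3v'/4$ | $o$ |

Since $Q^*(\text{probe})\le5/12$, we have $V^*(p)=v$ and $V^*(o)=1-\epsilon/4$. The action stay has gap $3\epsilon/16$.

The two self-loop actions are greedy whenever they are played. By induction, $F$ and $G$ are always at least $v$ for rest, and at least $v'$ for stay.

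**Typical events.** Draw the pool destinations, the exits and the rates in advance. With probability $1-o(1)$, all of the following hold.

1. The first $k_0$ probes reach distinct states. The first $k_1/16$ reach every pool state at least twice. The first $k_1$ reach each pool state fewer than $2L$ times. These follow from $k_0^2/S_0=o(1)$ and Chernoff bounds.
2. There are fewer than $k_*/2$ exits in the first $k_1/8$ pool visits, and more than $k_*$ in the first $k_1$. The respective means are $k_*/4$ and $2k_*$.
3. For rest, probe and go, each slow head leaves weight at most $4n_0^\flat/M$ on $U$ in every stage of length $M\le T$. This is trivial if $M\le4n_0^\flat$. Otherwise gamma tail bounds give failure probability $e^{-\Omega(\Lambda)}$ for each of $O(\Lambda^3)$ head–stage combinations.
4. The first rate of every fast head in the pool is at least $2/3$. Each fails with probability $(2/3)^{L+1}$.
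5. For each fast head of probe, the product of $1-\text{rate}$ over the updates in $(k_1/16,k_1/8]$ is at most $1/100$. The same holds for go over $(k_*/2,k_*]$. Each product has mean $e^{-\Omega(\Lambda)}$.
6. Call a probe *yielding* if rest is greedy just after its update. None of the first $2k_0+1$ yielding probes is immediately followed by an exit. This fails with probability at most $(2k_0+1)2k_*/k_1=o(1)$.

Work on these events, and consider the rounds up to the $(k_*+1)$-st exit. By event 2, they contain at most $k_1$ probes.

**Probe stays attractive.** By event 1, every pool state has an action with no commit, so $\widetilde V=U$ on the pool. The slow target of probe is therefore exactly $1$, and $G(\text{probe})\ge1$.

During its first $k_0$ plays, the fast target of probe is also $1$. Afterwards, its mixing rate is $O(\Lambda^{-3})=o(\epsilon)$. In both cases,
$$Q(\text{probe})-v\ge\tfrac12\{G(\text{probe})-v\}-o(\epsilon)\ge\epsilon/2-o(\epsilon).\tag{17}$$

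**Rest is played at most $2k_0$ times.** Put $z=G(\text{rest})-v\ge0$. After $k_0$ plays, $Q(\text{rest})-v\le z+o(\epsilon)$. Whenever rest is then played, (17) forces $\widetilde V(p)-v\le2z+o(\epsilon)$. Its slow target is thus at most $v+z/2+o(\epsilon)$.

By event 3, each further complete stage replaces $z$ by at most $z/2+o(\epsilon)$. There are $\Theta(L)$ such stages before play $2k_0$. At that point $Q(\text{rest})\le v+o(\epsilon)$, and (17) excludes further plays.

**The two values of $p$ separate.** The first two visits to a pool state use different actions, because the first visit lowers $Q$ below $U$. All fast targets there are at most $U/4$. By events 1 and 4, $\widehat V\le U/2$ on the pool after $k_1/16$ probes. Later fast targets of probe are at most $2/3$.

After $k_1/8$ probes, events 5 and 3 give $F(\text{probe})\le3/4$ and $G(\text{probe})\le1+o(\epsilon)$. If probe is greedy at such a time, then
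$$(1-o(1))z\le Q(\text{rest})-v\le Q(\text{probe})-v\le\epsilon+o(\epsilon).$$
Consequently
$$\widehat V(p)\le3/4,\qquad \widetilde V(p)\le1+o(\epsilon).\tag{18}$$

**Go is abandoned.** There are at most $2k_0+1$ yielding probes, since each except possibly the last leads to a rest. By events 2 and 6, every play of go numbered in $(k_*/2,k_*]$ reads values satisfying (18). These plays include all of stage $q$.

If play $k_*$ occurs, events 5 and 3 give
$$F(\text{go})\le\tfrac{15}{16}+\tfrac U{100}\le\tfrac{31}{32},\qquad G(\text{go})\le1+o(\epsilon).$$
The mixing rate is then $32\epsilon$. So $Q(\text{go})\le1-\epsilon+o(\epsilon)<v'\le Q(\text{stay})$, and after the next exit the algorithm plays stay forever.

In every case, at most $2k_1+2k_0+k_*=o(T)$ rounds use an action other than stay. The regret is at least $(1-o(1))3\epsilon T/16\ge T/\Lambda^3$. □

### F.2 Proof of Proposition 2

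We use a change of measure in the manner of Lai & Robbins (1985). Fix $x=(s,a)$ with $0<\Delta_x\le\sigma_x^2/(4H)$. Form a second MDP by multiplying $\mathsf K_x$ by the density $1+y$, where
$$y=\frac{2\Delta_x}{\sigma_x^2}\{R+\gamma V^*(s')-Q^*(x)\}\in[-\tfrac12,\tfrac12].$$
Policies that avoid $x$ keep their values. Playing $x$ once and then following an originally optimal policy now earns $V^*(s)+\Delta_x$. Hence $a$ is the only optimal action at $s$ in the second MDP.

The transition supports are unchanged, so $s$ is almost surely visited infinitely often under any algorithm. For each integer $m$, the event $E=\{N_\infty(x)\le m\}$ therefore has probability at most $\delta$ in the second MDP.

This event depends on the stack of $x$ only through its first $m$ entries. Let $\Pi$ be their likelihood ratio. In the original MDP, Cauchy–Schwarz and $(1+y)^{-1}\le1-y+2y^2$ give
$$\mathbb P(E)^2\le\mathbb E[\Pi\mathbf 1_E]\,\mathbb E[\Pi^{-1}]\le\delta\,(1+8\Delta_x^2/\sigma_x^2)^m.$$
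Take $m=\lfloor\sigma_x^2\log(1/\delta)/(16\Delta_x^2)\rfloor$. With probability at least $1-\delta^{1/4}$,
$$\Delta_xN_\infty(x)\ge\frac{\sigma_x^2\log(1/\delta)}{16\Delta_x}.$$

Weight each such pair by $\sigma_x^2/\Delta_x$. By Markov's inequality, with probability at least $1-2\delta^{1/4}$ the pairs violating this bound carry at most half of the total weight. Every remaining suboptimal pair has $\sigma_x^2/\Delta_x<4H$, which accounts for the subtracted term. □
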